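\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\BB{\mathbb B}
\def\GG{\mathbb G}
\def\dist{\operatorname{dist}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title{Convergence rates for the method of fundamental solutions\\ with non-analytic source surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The method of fundamental solutions approximates a solution of the Laplace or Helmholtz equation by $N$ point sources on a fixed surface outside the domain. The existing convergence rates rely on the analyticity of this surface. We remove that assumption in every dimension $d\ge2$. If the source surface is convex or of class $C^{1,1}$, then arbitrary well spread sources give the error $\exp(-cN^{1/(d-1)})$ for solutions that continue across the boundary of the domain. The domain needs no regularity, and the surface may enclose singularities of the continuation. On convex or $C^{1,1}$ domains, the same sources give the error $O(N^{-s/(d-1)})$ for solutions of any finite smoothness $s$, and the error adapts to the local smoothness. On $C^{1,1}$ domains, both orders are optimal among all $N$-dimensional spaces, and both are attained by a convex program using $O(N)$ boundary values. For Lipschitz source surfaces we obtain a stretched exponential rate that depends on the re-entrant angles, and planar examples show that its exponent is sharp. The proofs carry Mhaskar's construction of eignets over to a kernel for which no suitable eigenfunction expansion is available.
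\end{abstract}

\section{Introduction}\label{sec:intro}

A solution of the Laplace or Helmholtz equation in a domain $\Omega\subset\RR^d$ can be approximated by a sum of point sources placed on a surface $\Gamma$ that surrounds $\Omega$. This is the method of fundamental solutions, which goes back to Kupradze and Aleksidze \cite{KA}. It needs neither a mesh nor singular integrals, and it is used widely in acoustics, electromagnetics and fluid mechanics; see the survey \cite{CH}. The same approximation, under the names of equivalent densities and proxy points, underlies kernel independent fast multipole methods \cite{YBZ,XC}.

It is known in great generality that such sums become dense as the sources fill $\Gamma$ \cite{Sm}. Much less is known about the rate. Bogomolny \cite{Bo} obtained rates for sources on a circle or a sphere. Katsurada and Okamoto \cite{KO,Ka} treated the Laplace equation with equally spaced sources on a circle and with their conformal images. Barnett and Betcke \cite{BB} gave a complete analysis of the Helmholtz equation in a disc, which is combined with Runge approximation in \cite{CCLM}. Scattered sources on a concentric sphere fall under the theory of zonal function networks \cite{MNW1}; see also \cite{XC}. Very recently, Hou and Gao \cite{HG} proved root-exponential convergence with bounded source strengths for the Helmholtz equation in $\RR^3$. They treat balls by spherical harmonics, and analytic domains by applying Gaussian quadrature to an analytic single layer representation. Sources that approach the boundary as their number grows, as in \cite{GT,IP}, lead to a different problem, which we do not study.

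To our knowledge, all the exponential rates available for a fixed $\Gamma$ use analyticity along $\Gamma$. It has remained open how fast the method converges when $\Gamma$ is a general surface and the sources are scattered. If $\Gamma$ has only finitely many derivatives, then so does the kernel restricted to $\Gamma$, and the usual quadrature estimates give only an algebraic rate. We show that the true rate is nevertheless exponential.

Our starting point is Mhaskar's theory of eignets \cite{Mh}. These are networks built from one fixed kernel $\sum_j b(\lambda_j)\phi_j(x)\phi_j(y)$, where $b(Bt)/b(t)$ decreases rapidly for some constant $B$. A localized kernel of order $n$ is written as an integral of the fixed kernel against a density of size about $1/b(n)$. The integral is then discretized by a quadrature formula of order $Bn$, whose error is small enough to pay for this large density \cite[Theorem~8.2]{Mh}. The quadrature formula comes from the Hahn--Banach theorem and a Bernstein--Lipschitz condition, and it needs no differentiable structure \cite[Theorem~7.1]{Mh}. This last feature is what suggests that $\Gamma$ need not be analytic.

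For a general pair $\Omega,\Gamma$ we have no eigenfunctions to work with. The part of the polynomials of degree $n$ will be played by those potentials that grow by a factor of at most $e^n$ across a fixed neighborhood of $\Gamma$. We prove a Bernstein--Lipschitz inequality for them, and close the argument with the maximum principle on the far side of $\Gamma$. This gives the following results.
\begin{itemize}
\item The error is $O(\exp(-c/\delta))$, where $\delta$ is the mesh norm of the sources, whenever $\Gamma$ is convex or $C^{1,1}$ and the solution continues to some neighborhood of $\overline\Omega$. The sources need no structure, and they need not lie exactly on $\Gamma$.
\item If $\Gamma$ is only Lipschitz, the error is $O(\exp(-c\delta^{-1/\beta}))$, where $\beta<2$ is determined by the re-entrant angles. The resulting threshold for $\beta$ cannot be lowered in general.
\item A single fixed source surface gives the optimal algebraic rate for every order of smoothness. The error near a point is governed by the smoothness near that point, and there is a converse theorem.
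\item The global rates are attained by regularized collocation, stably with respect to errors in the data.
\end{itemize}

Several other ingredients have well known ancestors. Norming sets were used for scattered data in \cite{JSW,MNW2}, and exponential sampling inequalities on flat domains appear in \cite{RZ}. Local Bernstein inequalities for solutions of elliptic equations go back to Donnelly and Fefferman \cite{DF}, and our corner exponent is the one in Szeg\H{o}'s inequality for complex polynomials \cite{Sz}. Quantitative Runge theorems are derived from propagation of smallness by duality in \cite{RS}. The kernels of Section~\ref{sec:local} are relatives of those of Dzyadyk \cite{Dz}; see also \cite{An}.

Section~\ref{sec:examples} describes some typical geometries, and Section~\ref{sec:setup} contains the definitions. We state the theorems in Section~\ref{sec:main}. Sections~\ref{sec:prep}, \ref{sec:local} and \ref{sec:quad} develop the Bernstein--Lipschitz inequality, the localized kernels and the discretization, and Section~\ref{sec:proofs} puts them together. Appendix~\ref{app:max} proves a maximum principle for the Helmholtz equation, and Appendix~\ref{app:facts} lists three classical facts that we quote.

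\section{Motivating examples}\label{sec:examples}

In each example, $K$ is the set on which we approximate, and $F$ is the closed region on the far side of the source surface $\Gamma=\partial F$.

\begin{example}\label{ex:sphere}
Let $K$ be the unit ball of $\RR^3$ and $F=\{|y|\ge R\}$, $R>1$. For $|x|=1$ and $|y|=R$,
$$
\frac1{|x-y|}=\sum_{\ell=0}^\infty R^{-\ell-1}P_\ell(x\cdot y/R),
$$
where $P_\ell$ is the Legendre polynomial. A sum of point sources is therefore an eignet with a geometrically decreasing mask \cite[Example~2.3]{Mh}.
\end{example}

\begin{example}\label{ex:convex}
Let $F=\RR^d\setminus D$, where $D\supset K$ is a bounded open set that is convex or has a $C^{1,1}$ boundary. The cubes of a fast multipole method are of the first kind, and regular $C^1$ spline surfaces are of the second. In both cases, $F$ is a union of closed balls of a fixed radius.
\end{example}

\begin{example}\label{ex:corner}
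Identify $\RR^2$ with $\CC$, and let $0<\alpha<\pi/2$. Let $D$ be the union of the two open discs with centers $c_\pm=\pm i\cot\alpha$ and radius $1/\sin\alpha$. It contains the open unit disc. We take $K=\{|z|\le1/2\}$ and $F=\CC\setminus D$. The curve $\Gamma$ consists of the two arcs
$$
\arg\frac{z+1}{z-1}=\pm\alpha,
$$
which meet in re-entrant corners at $\pm1$. If $y\in F$, the law of cosines shows that the angle between $y-c_+$ and $y-c_-$ is at most $\pi-2\alpha$. The intersection of the two half-planes $\{x:(x-y)\cdot(y-c_\pm)\ge0\}$ is therefore a sector in $F$ with vertex $y$ and half-angle at least $\alpha$.
\end{example}

\section{The set-up and definitions}\label{sec:setup}

\subsection{Solutions}
We fix $d\ge2$ and $k\ge0$. A \emph{solution} is a complex valued function $v$ with $\Delta v+k^2v=0$. A solution defined outside a ball is \emph{outgoing} if it satisfies the Sommerfeld radiation condition (when $k>0$) or tends to $0$ at infinity (when $k=0$).

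We denote by $G$ the usual fundamental solution, with $(\Delta+k^2)G=-\delta_0$. It is the outgoing one if $k>0$, and the Newtonian or logarithmic kernel if $k=0$. There are entire functions $A_1,A_2,A_3$ such that
\begin{equation}\label{Gform}
G(x)=A_1(|x|^2)\,|x|^{2-d}+A_2(|x|^2)\log|x|^2+A_3(|x|^2).
\end{equation}
We refer to $(d,k)=(2,0)$ as the \emph{logarithmic case}.

The open ball with center $x$ and radius $r$ is denoted by $\BB(x,r)$. For $A\subset\RR^d$ we write $A_r=\{x:\dist(x,A)<r\}$ and $\|f\|_A=\sup_A|f|$, and $\|f\|_\infty=\|f\|_{\RR^d}$. If $s=m+\sigma$ with an integer $m\ge0$ and $0<\sigma\le1$, then $C^s$ is the H\"older space $C^{m,\sigma}$.

\subsection{Admissible sets}
\begin{definition}
Let $F\subset\RR^d$ be closed.
\begin{enumerate}
\item $F$ satisfies the \textbf{ball condition} if it is a union of closed balls of some fixed radius $r_0>0$.
\item $F$ satisfies the \textbf{cone condition} with half-angle $\alpha\in(0,\pi/2)$ if there is $r_0>0$ with the following property. For every $x\in F$ there is a unit vector $e_x$ such that $x+t\omega\in F$ whenever $0\le t\le r_0$, $|\omega|=1$ and $\omega\cdot e_x\ge\cos\alpha$.
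\end{enumerate}
We call $\beta$ an \textbf{exponent} for $F$ if the ball condition holds and $\beta=1$, or if the cone condition holds and
\begin{equation}\label{beta}
\beta>2-2\alpha/\pi .
\end{equation}
The set $F$ is \textbf{admissible with exponent $\beta$} if, in addition, $\partial F$ is compact and non-empty, and $k^2$ is not a Dirichlet eigenvalue of any bounded component of the interior of $F$.
\end{definition}

The eigenvalue condition is void if $k=0$, or if the interior of $F$ is connected and unbounded. For a region bounded by a compact Lipschitz surface, some $\beta<2$ is an exponent. If the surface is $C^1$, every $\beta>1$ is an exponent.

\begin{definition}
A \textbf{configuration} consists of a non-empty compact set $K$ and an admissible set $F$, disjoint from $K$, such that every component of $\RR^d\setminus K$ meets $F$. Its \textbf{source surface} is $\Gamma=\partial F$.
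\end{definition}

In the usual situation, $K=\overline\Omega$ has a connected complement and $F$ is the closed exterior of a surface surrounding $K$. If $K$ has cavities, a part of $F$ is placed in each of them.

\subsection{Networks}
Given a configuration, we put $r_*=\dist(K,F)/3$. The \emph{mesh norm} $\delta(Y)$ of a finite set $Y$ is the Hausdorff distance between $Y$ and $\Gamma$. We consider only source sets with $\delta(Y)\le r_*$.

\begin{definition}
A \textbf{network} with sources in $Y$ is an expression
$$
\GG(x)=a_0+\sum_{y\in Y}a_yG(x-y),\qquad a_0,a_y\in\CC,
$$
where $a_0=0$ except in the logarithmic case. We write $|\GG|_1=\sum_{y\in Y}|a_y|$.
\end{definition}

The sources lie in a fixed bounded set, at distance at least $2r_*$ from $K$. Hence
\begin{equation}\label{netbd}
\|\GG\|_{K_{r_*}}\le|\GG(x_0)|+C|\GG|_1,\qquad x_0\in K.
\end{equation}

\noindent\textbf{Convention on constants.} \emph{The letters $c$ and $C$ stand for positive constants that may change from one occurrence to the next. They may depend on $d$, $k$, the sets $K$ and $F$, and the other sets and parameters fixed in a statement. They never depend on $n$, on the sources, or on the function being approximated.}

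\section{Main results}\label{sec:main}

Throughout this section, $(K,F)$ is a configuration, $F$ has exponent $\beta$, and $n\ge1$ is an integer. The first theorem concerns solutions that continue beyond $K$, however slightly.

\begin{theorem}\label{th:exp}
Let $U\supset K$ be a bounded open set. There exist $c,C>0$ and $\Lambda\ge0$ such that the following hold whenever $\delta(Y)\le cn^{-\beta}$.

\noindent{\rm(a)} For every bounded solution $u$ in $U$ there is a network $\GG$ with sources in $Y$ such that
\begin{equation}\label{expest}
\|u-\GG\|_K\le Ce^{-n}\|u\|_U,\qquad |\GG|_1\le Ce^{\Lambda n}\|u\|_U .
\end{equation}
{\rm(b)} If $U$ contains the closure of $\RR^d\setminus F$, then \eqref{expest} holds with $\Lambda=0$.

\noindent{\rm(c)} For every $z\in F$ there is a network $\GG_z$ with sources in $Y$ such that $\|G(\cdot-z)-\GG_z\|_K\le Ce^{-n}$ and $|\GG_z|_1\le C$.
\end{theorem}

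\begin{rem}\label{rem:N}
Call a set of $N$ sources \emph{well spread} if $\delta(Y)\le CN^{-1/(d-1)}$. Such sets exist on every compact Lipschitz surface. In Example~\ref{ex:convex}, they give the error $C\exp(-cN^{1/(d-1)})$. For $d=3$, part (b) gives root-exponential convergence with bounded strengths, as in \cite{HG}, but without analyticity of either boundary and without special nodes. Part (a) shows that the order of convergence survives when $\Gamma$ encloses singularities of $u$. Part (c) is the estimate needed for proxy points. On every Lipschitz surface, the error is at most $C\exp(-c\,\delta(Y)^{-1/2})$.
\end{rem}

Next we consider solutions of finite smoothness. We measure smoothness by means of an extension $f$ to $\RR^d$, which need not satisfy any equation outside $\Omega$. On a Lipschitz domain, every function in $C^s(\overline\Omega)$ has an extension in $C^s(\RR^d)$.

\begin{theorem}\label{th:local}
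Let $K$ be the closure of an open set $\Omega$.

\noindent{\rm(a)} Suppose that $\RR^d\setminus\Omega$ satisfies the ball condition, and let $S>0$. There exist $c,\Lambda>0$ with the following property. Let $\delta(Y)\le cn^{-\beta}$, and let $f$ be bounded and continuous on $\RR^d$ and a solution in $\Omega$. Then there is a network $\GG$ with sources in $Y$ and $|\GG|_1\le Ce^{\Lambda n}\|f\|_\infty$ such that, for every $s\in(0,S]$ and every ball $\BB(x_0,\rho)$ on which $f$ is of class $C^s$,
\begin{equation}\label{locest}
\|f-\GG\|_{K\cap\BB(x_0,\rho/2)}\le C(s,\rho)\,n^{-s}\left(\|f\|_\infty+\|f\|_{C^s(\BB(x_0,\rho))}\right).
\end{equation}
{\rm(b)} Suppose that $K$ satisfies the ball condition, that $s>0$ is not an integer, and that $u\in C(K)$. If there are networks $\GG_n$ with $\|u-\GG_n\|_K=O(n^{-s})$ and $|\GG_n|_1\le e^{O(n)}$, then $u$ extends to a function in $C^s(\RR^d)$.
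\end{theorem}

Part (a) applies to convex domains, and both parts apply to $C^{1,1}$ domains. With $\beta=1$, well spread sources and a large ball, \eqref{locest} gives the error $CN^{-s/(d-1)}\|f\|_{C^s(\RR^d)}$ on all of $K$.

The next theorem explains how to compute a good network from finitely many inexact boundary values.

\begin{theorem}\label{th:colloc}
Suppose that $K$ is itself admissible, with exponent $\beta'$, and let $\Lambda\ge1$. There exist $c,C>0$ with the following property. Let $X\subset\partial K$ be finite, with every point of $\partial K$ within distance $cn^{-\beta'}$ of $X$. Let $u\in C(K)$ and $|b_x-u(x)|\le\varepsilon$ for $x\in X$. If $\GG$ minimizes
\begin{equation}\label{program}
\max_{x\in X}|b_x-\GG(x)|+e^{-\Lambda n}|\GG|_1
\end{equation}
among the networks with sources in $Y$, then every network $\GG'$ with sources in $Y$ satisfies
\begin{equation}\label{oracle}
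\|u-\GG\|_K\le C\left(\varepsilon+\|u-\GG'\|_K+e^{-\Lambda n}|\GG'|_1\right).
\end{equation}
\end{theorem}

\begin{rem}
Let $\Lambda$ exceed the constants of that name in Theorems~\ref{th:exp} and \ref{th:local} by $1$. For the networks $\GG'$ given there, the right side of \eqref{oracle} is $O(\varepsilon+e^{-n})$ and $O(\varepsilon+n^{-s})$ respectively. The program does not need to know $s\le S$. If $\Omega$ is $C^{1,1}$ and $F$ is as in Example~\ref{ex:convex}, then $O(n^{d-1})$ sources and $O(n^{d-1})$ collocation points suffice.

These statements concern exact arithmetic and fixed $k$. Exponentially large coefficients are unavoidable in general, even in a disc \cite[Theorem~7]{BB}, and they limit the values of $n$ that can be used at a given precision.
\end{rem}

We end with two lower bounds. The first shows that no other space of the same dimension has a better order of approximation than the one obtained above for $\beta=1$.

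\begin{theorem}\label{th:width}
Suppose that $K$ has interior points, and let $\mathcal V\subset C(K)$ be any subspace of dimension $N\ge1$.

\noindent{\rm(a)} If $U\supset K$ is bounded and open, there is a solution $u$ in $U$ with $\|u\|_U=1$ and
$\inf_{g\in\mathcal V}\|u-g\|_K\ge\exp(-CN^{1/(d-1)})$.

\noindent{\rm(b)} If $K$ satisfies the ball condition and $s>0$, there is $f$ with $\|f\|_{C^s(\RR^d)}=1$, which is a solution near $K$, such that
$\inf_{g\in\mathcal V}\|f-g\|_K\ge cN^{-s/(d-1)}$.
\end{theorem}

The second shows that re-entrant corners of $\Gamma$ can slow the convergence, even for a linear function.

\begin{theorem}\label{th:corner}
Let $d=2$, $k=0$, and let $(K,F)$ be as in Example~\ref{ex:corner}, with $\alpha/\pi$ rational. Let $1<\gamma<2-2\alpha/\pi$. For every sufficiently small $h>0$ there is a set $Y$ of at most $\lceil1/h\rceil$ points, with $\delta(Y)\le Ch$, such that every network $\GG$ with sources in $Y$ satisfies
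$$
\max_{z\in K}|\Im z-\GG(z)|\ge\exp(-Ch^{-1/\gamma}).
$$
\end{theorem}

\begin{rem}
For these configurations, Theorem~\ref{th:exp}(a) is thus true for all $\beta>2-2\alpha/\pi$ and false for all $\beta<2-2\alpha/\pi$. We do not decide the endpoint. Letting $\alpha\to0$ shows that the power $1/2$ in Remark~\ref{rem:N} is the best one valid for all Lipschitz surfaces. The example uses the freedom, allowed in all our theorems, to place the sources within $\delta(Y)$ of $\Gamma$ rather than exactly on it.
\end{rem}

\section{Preparatory results}\label{sec:prep}

Let $v$ be a bounded solution in $\BB(x,R)$, where $R$ is at most a fixed constant. The function
$$
V(\xi)=v\big(x+(\xi_1,\dots,\xi_d)\big)\,e^{k\xi_{d+1}}
$$
is harmonic in the ball $|\xi|<R$ of $\RR^{d+1}$. We call it the \emph{lift} of $v$ at $x$. It is the sum of homogeneous harmonic polynomials $V_j$ of degree $j$. The reproducing kernel for spherical harmonics of degree $j$ is bounded by $C(1+j)^d$, so that
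\begin{equation}\label{homog}
|V_j(\xi)|\le C(1+j)^d(|\xi|/R)^j\,\|v\|_{\BB(x,R)} .
\end{equation}
This has two consequences. First, we have the interior estimates
\begin{equation}\label{interior}
|\partial^\nu v(x)|\le C(\nu)R^{-|\nu|}\|v\|_{\BB(x,R)} .
\end{equation}
Second, for each unit vector $\omega$, the function $t\mapsto v(x+t\omega)$ extends holomorphically to $|t|<R$, and for $0<\eta<1$ the extension satisfies
\begin{equation}\label{ray}
|v(x+t\omega)|\le C(\eta)\|v\|_{\BB(x,R)},\qquad t\in\CC,\ |t|\le\eta R .
\end{equation}

\begin{lemma}\label{lem:harmpoly}
Let $P$ be a harmonic polynomial of degree at most $m$ on $\RR^{d+1}$, $m\ge1$, with $|P|\le1$ on the unit ball. Then $|P(\xi)|\le|\xi|^{Cm}$ for $|\xi|\ge1$.
\end{lemma}

\begin{proof}
Let $T=\xi\cdot\nabla$ and $D_{ij}=\xi_i\partial_j-\xi_j\partial_i$. Since $P$ is harmonic,
$$
T^2P+(d-1)TP=-\sum_{i<j}D_{ij}^2P .
$$
Each $D_{ij}$ generates a rotation. Bernstein's inequality for trigonometric polynomials therefore gives $|D_{ij}^2P|\le m^2$ on the unit ball.

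Fix $|\xi|=1$ and put $g(t)=P(e^t\xi)$ for $t\le0$. Then $|g|\le1$ and $|g''|\le Cm^2+d|g'|$. Landau's inequality $\sup|g'|^2\le4\sup|g|\sup|g''|$ on the half-line yields $|g'|\le Cm$. Thus $T$ acts on the harmonic polynomials of degree at most $m$, with the uniform norm of the unit ball, as an operator of norm at most $Cm$. The lemma follows from $P(e^t\xi)=(e^{tT}P)(\xi)$.
\end{proof}

The following proposition is our substitute for the Bernstein--Lipschitz condition of \cite[Definition~3.4]{Mh}.

\begin{prop}\label{prop:bern}
Let $F$ be a closed set with exponent $\beta$, and let $r>0$. There is $c_0\in(0,r)$ such that for every real $n\ge1$ and every bounded solution $v$ in $F_r$,
\begin{equation}\label{bern}
|v(x)|+n^{-\beta}|\nabla v(x)|\le C\left(\|v\|_F+e^{-n}\|v\|_{F_r}\right)\qquad\text{if }\dist(x,F)\le c_0n^{-\beta}.
\end{equation}
\end{prop}

\begin{proof}
Put $M=\|v\|_F+e^{-n}\|v\|_{F_r}$. By \eqref{interior}, it is enough to prove that $|v|\le CM$ within distance $cn^{-\beta}$ of $F$.

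\emph{The ball condition.} Consider a closed ball of radius $r_0$ contained in $F$, and let $V$ be the lift of $v$ at its center. We use \eqref{homog} with $R=r_0+r$. For a suitable integer $m\le Cn$, the polynomial $P=\sum_{j\le m}V_j$ satisfies
$$
|V(\xi)-P(\xi)|\le Ce^{-n}\|v\|_{F_r}\le CM,\qquad|\xi|\le r_0+r/2 .
$$
Since $|V|\le C\|v\|_F$ for $|\xi|\le r_0$, we have $|P|\le CM$ there. By Lemma~\ref{lem:harmpoly}, $|P|\le CM$ for $|\xi|\le r_0+r/(2n)$. The same then holds for $V$. Such balls cover $F$, and the claim follows.

\emph{The cone condition.} Decreasing $\beta$ strengthens the claim, so we may assume that $\beta<2$. Put $\alpha_0=(2-\beta)\pi/2$. By \eqref{beta}, $0<\alpha_0<\alpha$, and we fix $\alpha_1\in(\alpha_0,\alpha)$. Let $x\in F$, and let $\omega$ be a unit vector making an angle of at most $\alpha-\alpha_1$ with $e_x$. Let
$$
g(t)=v(x+t\omega),\qquad r_1=\tfrac12\min(r,r_0\cos\alpha_0).
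$$
By \eqref{ray}, $g$ is holomorphic in $|t|<r$, and $|g|\le Ce^nM$ for $|t|\le r_1$.

Suppose that $0<|t|\le r_1$ and $|\arg t|\le\alpha_0$, and put $a=|t|/\cos(\arg t)$. Then $a\le r_0/2$ and $|t-a|\le a\sin\alpha_0$. The ball $\BB(x+a\omega,a\sin\alpha_1)$ lies in $F$. We apply \eqref{ray} in this ball, with $\eta=\sin\alpha_0/\sin\alpha_1$. The extension obtained in this way agrees with $g$, because the two discs intersect in a convex set that contains a real interval. Hence $|g(t)|\le CM$.

The complementary sector $\{0<|t|<r_1,\ |\arg(-t)|<\beta\pi/2\}$ is mapped onto a half-disc by $t\mapsto(-t/r_1)^{1/\beta}$. So the harmonic measure of its circular arc at the point $t$ is at most $C|t|^{1/\beta}$. The two constants theorem gives $|g(t)|\le CM\exp(Cn|t|^{1/\beta})$ in this sector. Altogether, $|g(t)|\le CM$ in the whole disc $|t|\le r_1n^{-\beta}$.

Let $p_j$ be the homogeneous part of degree $j$ in the Taylor series of $v$ at $x$. Cauchy's estimate shows that $|p_j(\omega)|\le CM(n^\beta/r_1)^j$ for all $\omega$ in the spherical cap considered above. By homogeneity, the same bound holds on the segments joining $0$ to the cap. Their union contains a ball of fixed radius. Chebyshev's growth inequality, applied on lines through the center of that ball, gives $|p_j|\le CM(Cn^\beta)^j$ on the whole unit sphere. Summing the series, we obtain $|v|\le CM$ on $\BB(x,cn^{-\beta})$.
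\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $K$ be a compact set satisfying the ball condition, $r>0$ and $n\ge1$. Let $w$ be a solution in $K_r$ with $\|w\|_K\le1$ and $\|w\|_{K_r}\le e^n$. There is $\widetilde w\in C_c^\infty(\RR^d)$, equal to $w$ near $K$, such that $\|\partial^\nu\widetilde w\|_\infty\le C(\nu)n^{|\nu|}$ for all $\nu$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:bern} and \eqref{interior}, $|\partial^\nu w|\le C(\nu)n^{|\nu|}$ on $K_{c/n}$. Multiply $w$ by a smooth function that equals $1$ near $K$, is supported in $K_{c/n}$, and satisfies the same derivative bounds.
\end{proof}

\section{Local approximation by multipoles}\label{sec:local}

In this section, $K=\overline\Omega$, and $\RR^d\setminus\Omega$ is a union of closed balls of radius $2r$. We put $U=K_{r/2}$. Our aim is to approximate a solution in $\Omega$ by solutions in $U$ of size $e^{Cn}$. We fix a large $R$, and write
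$$
T_n=\{y:\ |y|\le R,\ \dist(y,\RR^d\setminus\Omega)\le1/n\}.
$$

\begin{prop}\label{prop:kernel}
Let $p>d$ be an integer. For every sufficiently large integer $n$ there is a Borel function $\Phi_n$ on $U\times T_n$, which is a solution in the first variable, such that $|\Phi_n|\le C4^{pn}$ and
\begin{equation}\label{kernel}
|G(x-y)-\Phi_n(x,y)|\le\frac{C}{n\,|x-y|^{d-1}\,(1+n|x-y|)^{p-d}},\qquad x\in K,\ y\in T_n,\ x\ne y .
\end{equation}
\end{prop}

\begin{proof}
Every point of a closed ball of radius $2r$ lies on the boundary of a closed ball of radius $r$ contained in it. We apply this to finitely many points of $\RR^d\setminus\Omega$, chosen so that each $y\in T_n$ is within $2/n$ of one of them. This gives a Borel map $y\mapsto z=z(y)$, with finitely many values, such that
$$
\dist(z,K)\ge r,\qquad\big||y-z|-r\big|\le2/n .
$$
For $x\in U$ and real $t$, put $\varphi(t)=G(x-z-t(y-z))$ and
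$$
q(t)=|x-z-t(y-z)|^2=|y-z|^2(t-\tau)(t-\bar\tau).
$$
Evaluation at $t=0$ and $t=1$ shows that
\begin{equation}\label{roots}
|\tau|=\frac{|x-z|}{|y-z|},\qquad|1-\tau|=\frac{|x-y|}{|y-z|}.
\end{equation}
By \eqref{Gform}, $\varphi$ continues holomorphically from $0$ to any simply connected domain that avoids $\tau$ and $\bar\tau$.

Let $J(w)=\big((w+w^2+\dots+w^n)/n\big)^p=\sum_iJ_iw^i$ and $\eta_j=1-\sum_{i\le j}J_i$. Then $\eta_0=1$, $0\le\eta_j\le1$, and $\eta_j=0$ for $j\ge pn$. We define
\begin{equation}\label{Ldef}
\Phi_n(x,y)=L\varphi:=\sum_{j<pn}\eta_j\frac{\varphi^{(j)}(0)}{j!}=\frac1{2\pi i}\oint\varphi(t)\,\frac{1-J(1/t)}{t-1}\,dt,
\end{equation}
where the contour is a small circle about $0$. As a function of $x$, this is a combination of derivatives of $G(x-z)$, and hence a solution in $U$. For $x\in U$ and large $n$ we have $|\tau|\ge1/3$. Cauchy's estimates on $|t|=1/4$ then give $|\Phi_n|\le C4^{pn}$.

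Now let $x\in K$. Put
$$
b=1+2/r,\qquad t_0=1-b/n,\qquad\sigma=\tfrac12\min(1,|1-\tau|),
$$
and assume that $n>4b$. By \eqref{roots}, $|\tau|\ge t_0+1/n$ and $c|x-y|\le\sigma\le C|x-y|$. Let
$$
W=\begin{cases}\{|t|\le t_0\}\cup\{|t-1|\le\sigma\},&\text{if }\sigma\ge2b/n,\\ \{|t|\le t_0\},&\text{otherwise.}\end{cases}
$$
The set $W$ is star-shaped about $t_0$, and its distance from $\tau$ and $\bar\tau$ is at least $1/n$. Thus, on $W$, we have $cn^{-2}\le|q|\le C$, $|q'|\le C$ and $|q'/q|\le2n$, and $\arg q$ is bounded. Differentiating \eqref{Gform}, we find that $|\varphi'|\le Cn^{d-1}$ on $W$.

Put $\psi=\varphi-\varphi(t_0)$. For $t\in\partial W$ we have $t_0\le|t|\le2$ and $|t-t_0|\le2|t-1|$. Therefore
\begin{equation}\label{integrand}
\left|\frac{\psi(t)}{t-1}\right|\le Cn^{d-1},\qquad|J(1/t)|\le\frac{C}{(1+n|t-1|)^{p}},\qquad t\in\partial W .
\end{equation}
Since $L1=1$, the quantity to be estimated is $\psi(1)-L\psi$, where $\psi(1)=G(x-y)-\varphi(t_0)$. The fraction in \eqref{Ldef} is a polynomial in $1/t$, so the contour may be moved to $\partial W$.

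If $\sigma\ge2b/n$, then $[0,1]\subset W$, and Cauchy's formula gives
$$
\psi(1)-L\psi=\frac1{2\pi i}\int_{\partial W}\frac{\psi(t)J(1/t)}{t-1}\,dt .
$$
The contour consists of an arc of $|t-1|=\sigma$, and an arc of $|t|=t_0$ on which $|t-1|\ge c\max(\sigma,|\arg t|)$. By \eqref{integrand}, the integral is at most $Cn^{d-2}(n\sigma)^{1-p}$. This is \eqref{kernel}.

If $\sigma<2b/n$, then $|x-y|\le C/n$, and $\psi(t)/(t-1)$ is holomorphic near $W$. So
$$
|L\psi|=\frac1{2\pi}\left|\int_{|t|=t_0}\frac{\psi(t)J(1/t)}{t-1}\,dt\right|\le Cn^{d-2}\le Cn^{-1}|x-y|^{1-d}.
$$
Also, $\varphi(t_0)$ is the value of the radial function $G$ at the radius $|y-z||t_0-\tau|$, which lies between $c/n$ and $C/n$. The radial derivative of $G$ at radius $\rho$ is $O(\rho^{1-d})$ as $\rho\to0$. Hence $|\psi(1)|\le Cn^{-1}|x-y|^{1-d}$, and \eqref{kernel} holds in this case too.
\end{proof}

\begin{theorem}\label{th:multipole}
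Let $S>0$. There is $\Lambda_1>0$ with the following property. If $f$ is as in Theorem~\ref{th:local}(a) and $n\ge1$ is an integer, there is a solution $Q_n$ in $U$ such that $\|Q_n\|_U\le Ce^{\Lambda_1n}\|f\|_\infty$ and \eqref{locest} holds with $Q_n$ in place of $\GG$.
\end{theorem}

\begin{proof}
Fix an integer $p>d+S+1$. For the finitely many $n$ not covered by Proposition~\ref{prop:kernel}, take $Q_n=0$. After multiplying $f$ by a fixed cutoff equal to $1$ near $K$, we may assume that it is supported in $\BB(0,R-1)$.

Choose $\chi\in C_c^\infty(\BB(0,1))$ with integral $1$, whose moments of orders $1,\dots,\lceil S\rceil$ vanish. Put
$$
\chi_n=n^d\chi(n\,\cdot),\qquad f_n=f*\chi_n,\qquad g_n=-(\Delta+k^2)f_n .
$$
Then $f_n=G*g_n$ and $\|g_n\|_\infty\le Cn^2\|f\|_\infty$. Since $f$ is a solution in $\Omega$, $g_n$ is supported in $T_n$. We define
$$
Q_n(x)=\int_{T_n}\Phi_n(x,y)g_n(y)\,dy .
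$$
This is a solution in $U$ of the required size.

Let $0<s\le S$ and $x\in K\cap\BB(x_0,\rho/2)$, and put $M=\|f\|_\infty+\|f\|_{C^s(\BB(x_0,\rho))}$. The constants below may depend on $s$ and $\rho$. Taylor's formula and the moment conditions give $|f(x)-f_n(x)|\le CMn^{-s}$. We claim that
\begin{equation}\label{gn}
|g_n(y)|\le CMn^{2-s}(1+n|x-y|)^s,\qquad y\in\RR^d .
\end{equation}
If $n<8/\rho$ or $|x-y|>\rho/4$, this follows from the bound on $\|g_n\|_\infty$. Otherwise, $\BB(y,1/n)\subset\BB(x_0,\rho)$, and there are two cases.

If $s\le2$, we subtract from $f$ its Taylor polynomial at $y$ of degree $\lceil s\rceil-1\le1$. This does not change $f*\Delta\chi_n$, and shows that $|\Delta f_n(y)|\le CMn^{2-s}$. Also, $k^2|f_n(y)|\le CM\le CMn^{2-s}$.

If $s>2$, then $(\Delta+k^2)f$ is of class $C^{s-2}$ in $\BB(x_0,\rho)$ and vanishes on $\Omega$. Its Taylor polynomial at $x\in\overline\Omega$ is therefore zero. It follows that $|g_n(y)|\le CM(|x-y|+1/n)^{s-2}$. This proves \eqref{gn}.

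Finally, \eqref{kernel} and \eqref{gn} give, in polar coordinates about $x$,
\[
|f_n(x)-Q_n(x)|\le CMn^{1-s}\int_0^\infty(1+nt)^{d+s-p}\,dt\le CMn^{-s}.\qedhere
\]
\end{proof}

\section{Norming sets and quadrature}\label{sec:quad}

The next theorem says that a sufficiently dense set near $\partial F$ is a norming set for the solutions on $F$, up to an exponentially small remainder.

\begin{theorem}\label{th:norming}
Let $F$ be admissible with exponent $\beta$, and let $r>0$. There exist $c,C>0$ with the following property. Let $n\ge1$ be real, and let $Y\subset F_r$ be a finite set such that every point of $\partial F$ is within $cn^{-\beta}$ of $Y$. Then
\begin{equation}\label{norming}
\|v\|_F\le C\left(\|v\|_Y+e^{-n}\|v\|_{F_r}\right)
\end{equation}
for every bounded solution $v$ in $F_r$, assumed to be outgoing if $F$ is unbounded.
\end{theorem}

\begin{proof}
Let $c\le c_0$, where $c_0$ is as in Proposition~\ref{prop:bern}. Given $x\in\partial F$, choose $y\in Y$ with $|x-y|\le cn^{-\beta}$. Integrating the gradient bound \eqref{bern} along the segment from $y$ to $x$, we obtain
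$$
\|v\|_{\partial F}\le\|v\|_Y+C_1c\left(\|v\|_F+e^{-n}\|v\|_{F_r}\right).
$$
By Proposition~\ref{prop:max}, $\|v\|_F\le C_2\|v\|_{\partial F}$. The constants $C_1,C_2$ do not depend on $c$. We take $c\le1/(2C_1C_2)$, and absorb the term with $\|v\|_F$ into the left side.
\end{proof}

We now return to a configuration $(K,F)$. Let $\mathcal M$ be the space of complex Borel measures on $K$, with the total variation norm. In the logarithmic case, we include in $\mathcal M$ only the measures with $\mu(K)=0$. For $\mu\in\mathcal M$, the potential
$$
v_\mu(y)=\int_KG(x-y)\,d\mu(x)
$$
is an outgoing solution in $\RR^d\setminus K$. It is bounded by $C\|\mu\|$ on any fixed set at positive distance from $K$. Theorem~\ref{th:norming} with $r=2r_*$ therefore shows that, for real $n\ge1$,
\begin{equation}\label{potential}
\|v_\mu\|_F\le C\left(\|v_\mu\|_Y+e^{-n}\|\mu\|\right),\qquad\mu\in\mathcal M,\quad\delta(Y)\le cn^{-\beta}.
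\end{equation}
The following lemma converts inequalities of this kind into weights at the points of $Y$.

\begin{lemma}\label{lem:dual}
Let $u\in C(K)$ and $\varepsilon,A\ge0$. Suppose that
$$
\left|\int_Ku\,d\mu\right|\le\varepsilon\|\mu\|+A\|v_\mu\|_Y,\qquad\mu\in\mathcal M .
$$
Then there is a network $\GG$ with sources in $Y$ such that $\|u-\GG\|_K\le\varepsilon$ and $|\GG|_1\le A$.
\end{lemma}

\begin{proof}
The networks with $|\GG|_1\le A$ form a closed convex subset $\mathcal C$ of a finite dimensional subspace of $C(K)$. The distance from $u$ to $\mathcal C$ is therefore attained. For a measure $\mu$ on $K$, the supremum of $\Re\int\GG\,d\mu$ over $\mathcal C$ is $A\|v_\mu\|_Y$ if $\mu\in\mathcal M$, and $+\infty$ otherwise. By the Hahn--Banach theorem,
\[
\dist(u,\mathcal C)=\sup_{\mu\in\mathcal M,\ \|\mu\|\le1}\left(\Re\int_Ku\,d\mu-A\|v_\mu\|_Y\right)\le\varepsilon .\qedhere
\]
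\end{proof}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
If $z\in F$ and $u=G(\cdot-z)$, then $\int u\,d\mu=v_\mu(z)$. So part (c) follows from \eqref{potential} and Lemma~\ref{lem:dual}.

For the other parts, fix $\chi\in C_c^\infty(U)$ equal to $1$ near $K$. The function $g=-(\Delta+k^2)(\chi u)$ is supported in the compact set $Z=\operatorname{supp}\nabla\chi\subset U\setminus K$. By \eqref{interior}, $\int|g|\le C\|u\|_U$. Since $\chi u=G*g$, Fubini's theorem gives
\begin{equation}\label{pairing}
\left|\int_Ku\,d\mu\right|=\left|\int_Zg(y)v_\mu(y)\,dy\right|\le C\|u\|_U\|v_\mu\|_Z,\qquad\mu\in\mathcal M .
\end{equation}
In part (b), we may take $\chi=1$ near the closure of $\RR^d\setminus F$. Then $Z\subset F$, and the claim follows from \eqref{pairing}, \eqref{potential} and Lemma~\ref{lem:dual}.

In part (a), $Z$ meets finitely many components of $\RR^d\setminus K$, each in a compact set. Each of these components meets $F$. By the ball or cone condition, it then contains a closed ball lying in $F$. We apply Proposition~\ref{prop:facts}(a) in each component. Since $\|v_\mu\|_F\le C\|\mu\|$, we may use the smallest of the resulting exponents, $\theta\in(0,1)$. With $\Lambda=(1-\theta)/\theta$, this gives
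$$
\|v_\mu\|_Z\le C\|v_\mu\|_F^\theta\|\mu\|^{1-\theta}\le C\left(e^{-n}\|\mu\|+e^{\Lambda n}\|v_\mu\|_F\right).
$$
The second inequality is checked by considering whether or not $\|v_\mu\|_F\le e^{-n/\theta}\|\mu\|$. We now use \eqref{potential} with $n/\theta$ in place of $n$, which only changes the constant in the condition on $\delta(Y)$. Since $\Lambda-1/\theta=-1$, we obtain
$$
\|v_\mu\|_Z\le C\left(e^{-n}\|\mu\|+e^{\Lambda n}\|v_\mu\|_Y\right).
$$
Together with \eqref{pairing} and Lemma~\ref{lem:dual}, this proves \eqref{expest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
(a) Let $Q_n$ and $\Lambda_1$ be as in Theorem~\ref{th:multipole}, and fix an integer $B\ge\Lambda_1+1$. We apply Theorem~\ref{th:exp}(a) to $Q_n$, with $Bn$ in place of $n$. This requires only that $\delta(Y)\le cn^{-\beta}$ for a smaller $c$. We obtain a network with
$$
\|Q_n-\GG\|_K\le Ce^{(\Lambda_1-B)n}\|f\|_\infty\le Ce^{-n}\|f\|_\infty,\qquad|\GG|_1\le Ce^{Cn}\|f\|_\infty .
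$$
Since $Q_n$ satisfies \eqref{locest}, so does $\GG$.

(b) Put $w_0=\GG_1$ and $w_j=\GG_{2^j}-\GG_{2^{j-1}}$ for $j\ge1$. In this part, the constants may depend on the given sequence. We have $\|w_j\|_K\le C2^{-js}$ and, by \eqref{netbd}, $\|w_j\|_{K_{r_*}}\le\exp(C2^j)$. Lemma~\ref{lem:cutoff}, applied to a multiple of $w_j$, gives a function $\widetilde w_j$ that equals $w_j$ on $K$ and satisfies
$$
\|\partial^\nu\widetilde w_j\|_\infty\le C(\nu)2^{j(|\nu|-s)} .
$$
The sum $f=\sum_j\widetilde w_j$ equals $u$ on $K$. Write $s=m+\sigma$ with $0<\sigma<1$. The series converges uniformly with its derivatives up to order $m$. For $|\nu|=m$,
\[
|\partial^\nu f(x)-\partial^\nu f(y)|\le C\sum_{j\ge0}2^{-j\sigma}\min(1,2^j|x-y|)\le C|x-y|^\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:colloc}]
Let $\eta$ be the expression in parentheses in \eqref{oracle}. The value of \eqref{program} at $\GG'$ is at most $\eta$, and hence so is its value at $\GG$. The network $w=\GG-\GG'$ thus satisfies $\|w\|_X\le2\eta$ and $|w|_1\le2\eta e^{\Lambda n}$. By \eqref{netbd}, $\|w\|_{K_{r_*}}\le C\eta e^{\Lambda n}$.

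We apply Theorem~\ref{th:norming} with $K$, $X$, $r_*$ and $\Lambda n$ in place of $F$, $Y$, $r$ and $n$. It gives $\|w\|_K\le C\eta$, which proves \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:width}]
We may assume that $K$ contains the closed ball of radius $t_0$ about $0$, where $kt_0\le1$. For $\ell\ge0$, let
$$
\varphi_\ell(t)=c_\ell\int_{-1}^1\cos(kt\sigma)(1-\sigma^2)^{\ell+(d-3)/2}\,d\sigma,\qquad\varphi_\ell(0)=1 .
$$
By Poisson's formula for Bessel functions, $\varphi_\ell(|x|)H(x)$ is a solution in $\RR^d$ whenever $H$ is a homogeneous harmonic polynomial of degree $\ell$. Let $\mathcal W_m$ be the span of these solutions for $\ell\le m$. Its dimension is at least $cm^{d-1}$.

We have $|\varphi_\ell|\le1$ and $\varphi_\ell(t_0)\ge1/2$. By the orthogonality of spherical harmonics, the quadratic mean of $w\in\mathcal W_m$ on the sphere $|x|=t$ is at most $2\max(1,t/t_0)^m\|w\|_K$. The mean value inequality for the lift of $w$ now gives
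\begin{equation}\label{growth}
\|w\|_{\BB(0,R)}\le e^{C(R)m}\|w\|_K,\qquad w\in\mathcal W_m,\ m\ge1,\ R>0 .
\end{equation}
In particular, $\mathcal W_m$ embeds in $C(K)$.

Choose $m\le CN^{1/(d-1)}$ with $\dim\mathcal W_m>N$. By Proposition~\ref{prop:facts}(b), there is $w\in\mathcal W_m$ with $\|w\|_K=1$ whose distance from $\mathcal V$ is $1$. Part (a) follows from \eqref{growth} by taking $u=w/\|w\|_U$. In part (b), Lemma~\ref{lem:cutoff} and \eqref{growth} give a function $\widetilde w$, equal to $w$ near $K$, with $\|\widetilde w\|_{C^s(\RR^d)}\le Cm^s$. We take $f=\widetilde w/\|\widetilde w\|_{C^s(\RR^d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:corner}]
We construct a harmonic function of moderate size whose zero set follows $\Gamma$, and place the sources on this zero set.

Choose an integer $m\ge1$ with $m\alpha\in\pi\mathbb Z$, and $\alpha'\in(\alpha,\pi/2)$ with $\gamma\pi/2<\pi-\alpha'$. We use the variables
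$$
\zeta=\frac1z,\qquad w=\frac{z+1}{z-1}=\frac{1+\zeta}{1-\zeta}=te^{i\phi},\qquad\text{so that}\qquad 1-\zeta=\frac2{w+1},\quad z=1+\frac2{w-1}.
$$
With the Mittag-Leffler function $E_\gamma$ of Proposition~\ref{prop:facts}(c), we define
$$
e(\zeta)=E_\gamma\!\left(\frac{\zeta-1}h\right),\qquad H(\zeta)=\frac{1+\zeta}{1-\zeta}\,\big(1-e(\zeta)\big),\qquad v(z)=\Im\big(H(1/z)^m\big).
$$
Since $e(1)=1$, the function $H$ is entire. It is real on the real axis, and $|H|\le\exp(Ch^{-1/\gamma})$ for $|\zeta|\le4$. Hence $v$ is harmonic in $\CC\setminus\{0\}$, vanishes on the real axis and at infinity, and satisfies
\begin{equation}\label{vsize}
|v(z)|+|\nabla v(z)|\le\exp(Ch^{-1/\gamma}),\qquad|z|=1/3 .
\end{equation}
If $|\phi|\le\alpha'$, then $|\arg(1-\zeta)|\le\alpha'$, and Proposition~\ref{prop:facts}(c) gives
\begin{equation}\label{esmall}
|e(\zeta)|\le\frac{Ch}{|1-\zeta|}\le C_1h(1+t).
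\end{equation}

We claim that every point of $\Gamma$ is within $Ch$ of a zero of $v$. The corners $\pm1$ are zeros. By symmetry, it remains to consider the points with $w=te^{i\alpha}$, $t>0$. Put $\eta=2C_1h(1+t)$. Note that $|w-1|\ge c(1+t)$ when $\alpha/2\le\phi\le\alpha'$.

If $\eta>\min(\alpha'-\alpha,\alpha/2)$, then $1+t\ge c/h$, and the point is within $Ch$ of the zero $z=1$. Otherwise, \eqref{esmall} shows that $|\arg(1-e(\zeta))|\le\eta$ on the arc with this value of $t$ and $|\phi-\alpha|\le\eta$. By the intermediate value theorem, there is a point of this arc at which
$$
\arg H(\zeta)=\phi+\arg(1-e(\zeta))=\alpha .
$$
At that point $H^m$ is real, and so $v=0$. Since $|\partial z/\partial\phi|=2t/|w-1|^2\le C/(1+t)$, the arc has length at most $Ch$ in the $z$-plane. This proves the claim.

Take $\lceil1/h\rceil$ points equally spaced along $\Gamma$, and move each of them by at most $Ch$ to a zero of $v$. The resulting set $Y$ satisfies $\delta(Y)\le Ch$. For $u$ harmonic near $K$, put
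$$
\lambda(u)=\int_{|z|=1/3}\left(v\,\frac{\partial u}{\partial r}-u\,\frac{\partial v}{\partial r}\right)|dz| .
$$
By \eqref{vsize} and \eqref{interior}, $|\lambda(u)|\le\exp(Ch^{-1/\gamma})\|u\|_K$. Green's formula in $|z|>1/3$ gives $\lambda(1)=0$ and $\lambda(G(\cdot-y))=v(y)=0$ for $y\in Y$. So $\lambda$ annihilates every network with sources in $Y$.

Finally, write $H(\zeta)^m=\sum_jb_j\zeta^j$, with real $b_j$. Then $v(re^{i\theta})=-\sum_jb_jr^{-j}\sin j\theta$, and hence $\lambda(\Im z)=-2\pi b_1$. By \eqref{esmall}, $H(\zeta)\to(1+\zeta)/(1-\zeta)$ uniformly near $\zeta=0$ as $h\to0$. Thus $b_1\to2m$. For small $h$ and every network $\GG$ with sources in $Y$, we conclude that
\[
1\le|\lambda(\Im z-\GG)|\le\exp(Ch^{-1/\gamma})\max_{z\in K}|\Im z-\GG(z)| .\qedhere
\]
\end{proof}

\appendix
\section{A maximum principle for the Helmholtz equation}\label{app:max}

The following estimate is classical for smooth boundaries. We include a proof because our sets may have corners.

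\begin{prop}\label{prop:max}
Let $F$ be admissible. Then $\|v\|_F\le C\|v\|_{\partial F}$ for every solution $v$ in a neighborhood of $F$, assumed to be outgoing if $F$ is unbounded.
\end{prop}

\begin{proof}
For $k=0$ this is the maximum principle, so let $k>0$. Let $E$ be the interior of $F$, and choose $R$ with $\partial F\subset\BB(0,R)$. If $F$ is unbounded, it contains the complement of this ball.

Suppose that the estimate fails. Then there are solutions $v_j$ as in the statement, and numbers $\varepsilon_j\to0$, with $\|v_j\|_F=1$ and $\|v_j\|_{\partial F}<\varepsilon_j$. By \eqref{interior}, we may assume that $v_j$ converges with all derivatives, locally uniformly in $E$, to a solution $v$. If $F$ is unbounded, Green's representation formula on $|x|=R+1$ passes to the limit and shows that $v$ is outgoing.

Let $\chi\in C_c^\infty(\RR^d)$ be real and equal to $1$ on $\BB(0,R+2)$. The function $w_j=(\Re v_j-\varepsilon_j)_+$ on $E$ vanishes near $\partial F$. Testing the equation for $\Re v_j$ with $\chi^2w_j$ shows that $\chi w_j$ is bounded in $H_0^1(E)$. Hence $\chi(\Re v)_+\in H_0^1(E)$. The same argument applies to $-\Re v$ and $\pm\Im v$, so that $\chi v\in H^1_0(E)$.

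On each bounded component of $E$, the eigenvalue condition now forces $v=0$. If there is an unbounded component, we test the equation for $v$ with $\varphi\bar v$, where $\varphi\in C_c^\infty(\BB(0,R+2))$ is real, radial, and equal to $1$ on $\BB(0,R)$. This gives $\Im\int\bar v\,\nabla v\cdot\nabla\varphi=0$. So the flux $\Im\int_{|x|=t}\bar v\,\partial_rv$, which does not depend on $t\ge R$, is zero. By Rellich's uniqueness theorem \cite[Chapter~9]{Mc}, an outgoing solution with zero flux vanishes outside the ball. By analyticity, $v=0$ on the unbounded component as well.

Thus $v_j\to0$ pointwise and boundedly on $E'=E\cap\BB(0,R+2)$. If $F$ is unbounded, Green's formula also shows that $v_j\to0$ uniformly on $|x|\ge R+2$. Let $u_j$ be the convolution of $k^2v_j\mathbf 1_{E'}$ with the fundamental solution of $-\Delta$. By H\"older's inequality, $u_j\to0$ uniformly on $|x|\le R+2$. The function $v_j-u_j$ is harmonic in $E'$, continuous on its closure, and tends to $0$ uniformly on $\partial E'$. By the maximum principle, it tends to $0$ uniformly on $E'$. Hence $\|v_j\|_F\to0$, which is a contradiction.
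\end{proof}

\section{Three classical facts}\label{app:facts}

Part (a) below is interior propagation of smallness \cite[Theorem~5.1]{ARRV}, combined with interior estimates to pass to uniform norms. Part (b) is the lemma of Krein, Krasnosel'skii and Milman \cite[Chapter~IV, Lemma~2.3]{Kato}. Part (c) is contained in \cite[Theorems~1.5 and 1.6]{Po}.

\begin{prop}\label{prop:facts}
{\rm(a)} Let $O\subset\RR^d$ be open and connected, $B\subset O$ a closed ball, and $Z\subset O$ compact. There exist a compact set $Z'\subset O$, $\theta\in(0,1)$ and $C>0$ such that $\|v\|_Z\le C\|v\|_B^\theta\|v\|_{Z'}^{1-\theta}$ for every solution $v$ in $O$.

\noindent{\rm(b)} If $\mathcal V,\mathcal W$ are finite dimensional subspaces of a normed space and $\dim\mathcal W>\dim\mathcal V$, there is $w\in\mathcal W$ with $\|w\|=\dist(w,\mathcal V)=1$.

\noindent{\rm(c)} Let $1<\gamma<2$ and $E_\gamma(z)=\sum_{j\ge0}z^j/(\gamma j)!$, where the factorial is defined by the gamma function. Then $|E_\gamma(z)|\le C\exp(|z|^{1/\gamma})$ on $\CC$. For each $\vartheta\in(\gamma\pi/2,\pi)$, we have $|E_\gamma(z)|\le C(\vartheta)/|z|$ when $\vartheta\le|\arg z|\le\pi$.
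\end{prop}

\begin{thebibliography}{99}
\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset, and S.~Vessella. The stability for the Cauchy problem for elliptic equations. \emph{Inverse Problems}, 25:123004, 2009.
\bibitem{An} V.~Andrievskii. Uniform harmonic approximation on compact sets in $\RR^k$, $k\ge3$. \emph{SIAM J. Math. Anal.}, 24:216--222, 1993.
\bibitem{BB} A.~H. Barnett and T.~Betcke. Stability and convergence of the method of fundamental solutions for Helmholtz problems on analytic domains. \emph{J. Comput. Phys.}, 227:7003--7026, 2008. arXiv:0708.3533.
\bibitem{Bo} A.~Bogomolny. Fundamental solutions method for elliptic boundary value problems. \emph{SIAM J. Numer. Anal.}, 22:644--669, 1985.
\bibitem{CCLM} Y.~Chen, J.~Cheng, T.~Li, and Y.~Miao. Learning based numerical methods for Helmholtz equation with high frequency. arXiv:2401.09118.
\bibitem{CH} A.~H.-D. Cheng and Y.~Hong. An overview of the method of fundamental solutions: solvability, uniqueness, convergence, and stability. \emph{Eng. Anal. Bound. Elem.}, 120:118--152, 2020.
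\bibitem{DF} H.~Donnelly and C.~Fefferman. Growth and geometry of eigenfunctions of the Laplacian. In \emph{Analysis and Partial Differential Equations}, pages 635--655. Dekker, 1990.
\bibitem{Dz} V.~K. Dzyadyk. \emph{Introduction to the Theory of Uniform Approximation of Functions by Polynomials} (Russian). Nauka, 1977.
\bibitem{GT} A.~Gopal and L.~N. Trefethen. New Laplace and Helmholtz solvers. \emph{Proc. Natl. Acad. Sci. USA}, 116:10223--10225, 2019.
\bibitem{HG} S.~Hou and Y.~Gao. Stability and convergence of the method of fundamental solutions for three-dimensional Helmholtz problems. arXiv:2612.49530.
\bibitem{IP} K.~G. Ivanov and P.~Petrushev. Nonlinear $n$-term approximation of harmonic functions from shifts of the Newtonian kernel. \emph{Trans. Amer. Math. Soc.}, 373:3117--3176, 2020.
\bibitem{JSW} K.~Jetter, J.~St\"ockler, and J.~D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.}, 68:733--747, 1999.
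\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.
\bibitem{Ka} M.~Katsurada. Asymptotic error analysis of the charge simulation method in a Jordan region with an analytic boundary. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 37:635--657, 1990.
\bibitem{KO} M.~Katsurada and H.~Okamoto. A mathematical study of the charge simulation method I. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 35:507--518, 1988.
\bibitem{KA} V.~D. Kupradze and M.~A. Aleksidze. The method of functional equations for the approximate solution of certain boundary value problems. \emph{USSR Comput. Math. Math. Phys.}, 4:82--126, 1964.
\bibitem{Mc} W.~McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.
\bibitem{Mh} H.~N. Mhaskar. Kernel based analysis of massive data. arXiv, March 2020; \emph{Front. Appl. Math. Stat.}, 6:30, 2020.
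\bibitem{MNW1} H.~N. Mhaskar, F.~J. Narcowich, and J.~D. Ward. Approximation properties of zonal function networks using scattered data on the sphere. \emph{Adv. Comput. Math.}, 11:121--137, 1999.
\bibitem{MNW2} H.~N. Mhaskar, F.~J. Narcowich, and J.~D. Ward. Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Math. Comp.}, 70:1113--1130, 2001.
\bibitem{Po} I.~Podlubny. \emph{Fractional Differential Equations}. Academic Press, 1999.
\bibitem{RZ} C.~Rieger and B.~Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. \emph{Adv. Comput. Math.}, 32:103--129, 2010.
\bibitem{RS} A.~R\"uland and M.~Salo. Quantitative Runge approximation and inverse problems. \emph{Int. Math. Res. Not.}, 2019:6216--6234, 2019.
\bibitem{Sm} Y.-S. Smyrlis. Applicability and applications of the method of fundamental solutions. \emph{Math. Comp.}, 78:1399--1434, 2009.
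\bibitem{Sz} G.~Szeg\H{o}. \"Uber einen Satz von A.~Markoff. \emph{Math. Z.}, 23:45--61, 1925.
\bibitem{XC} X.~Xing and E.~Chow. Error analysis of an accelerated interpolative decomposition for 3D Laplace problems. arXiv:1811.00131.
\bibitem{YBZ} L.~Ying, G.~Biros, and D.~Zorin. A kernel-independent adaptive fast multipole algorithm in two and three dimensions. \emph{J. Comput. Phys.}, 196:591--626, 2004.
\end{thebibliography}
\end{document}
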